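# Too Little Data to Learn, Enough to Tune: The Sample Complexity of Offline Hyperparameter Selection for RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that will learn in deployment needs its hyperparameters set beforehand, often from nothing but a log of past operation. Wang et al. (2022) named this problem Data2Online and argued that it should be easier than offline reinforcement learning (RL). We show that the answer depends on the length of the deployment, and we locate the threshold.

Consider tabular environments with order $d$ states, none visited with probability above $1/d$ per episode. Finding a good policy takes $\Theta(d)$ logged episodes. Tuning for a deployment of $T$ episodes takes $d^{1-\exp(-\Theta(T/d))}$ episodes below a threshold of order $d\log\log d$, and $\Theta(T)$ above it. The sublinear bound holds for every agent with local updates, including tile-coded agents, without assuming convergence, smoothness or realizability. In the tabular case it gives a single calibration model, learned from a log that misses almost every state, that is accurate for all such agents that ignore state names. The lower bounds hold already for choosing between two temperatures of softmax Expected Sarsa.

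## 1 Introduction

An RL agent with a poor stepsize or temperature may never learn, and a physical system rarely allows a second attempt. Wang et al. (2022) therefore proposed choosing hyperparameters from logged data. Their method fits a *calibration model* to the log, lets each candidate agent learn inside the model, and deploys the candidate that does best. In their experiments this worked with logs that were shorter than the deployment and from which Fitted Q Iteration did not obtain a useful policy.

They drew two hypotheses from this. Tuning should need less data than offline RL, and a model can be good for tuning while being a poor simulator. Their theory supports neither. It requires a small model error at every state-action pair, and a model that accurate could be used to plan. Replay methods avoid the model, but consume a logged episode for every simulated one.

There is a reason to believe the hypotheses. A policy must say which action is best in each particular state. A learning curve does not depend on which state is which. It depends on how often the agent returns to a place it has seen, and on how much the earlier visit helps. These are properties of *collisions* between episodes, and a log contains many collisions long before it covers the state space. The difficulty is that an RL agent bootstraps and chooses its own data, so the effect of one visit keeps spreading as learning continues.

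We determine how far this reasoning goes. For tabular environments with order $d$ states, none visited with probability above $1/d$, the worst-case log sizes are as follows. The horizon, the accuracy and the number of candidates are fixed, and $c,C$ are constants.

| Task | Logged episodes needed |
|---|---|
| Find a near-optimal policy | $\Theta(d)$ |
| Tune for $T$ episodes, $Cd\le T\le c\,d\log\log d$ | $d^{1-\exp(-\Theta(T/d))}=o(d)$ |
| Tune for $T$ episodes, $T\ge C\,d\log\log d$ | $\Theta(T)\gg d$ |

In this paper, we first expand the learning curve of a local agent in terms of small collisions (Theorem 1). We then estimate these terms from a sublinear log (Theorem 2) and use them to build a calibration model (Theorem 3). Next we prove matching lower bounds, by showing that softmax backups can compute parity (Theorem 4). Corollary 5 gives the table. We end by showing that Q-learning with small stepsizes avoids the failure and can be tuned from a sublinear log for every $T$ (Theorem 6).

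## 2 Related Problem Settings

Offline evaluation of a learning algorithm is usually done by replay (Li et al., 2011; Mandel et al., 2016), which needs a log at least as long as the deployment. The same is true of the per-task logs in the bandit tuning method of Sharma & Suggala (2025). Luo & Barber (2024) show that assumption-free black-box evaluation of a supervised learner needs many times its training size. Coblin et al. (2026) study calibration models empirically. Offline policy selection (Liu et al., 2026) compares fixed policies, so the length of deployment plays no role there.

The closest work in spirit estimates the best achievable performance from too little data to achieve it. Kong & Valiant (2018) do this for linear prediction, and Kong, Valiant & Brunskill (2020) for linear bandits with Gaussian contexts. Wang & Xu (2027) predict supervised learning curves from synthetic data with matched second moments, with guarantees for learners that are linear in the labels or under rotational symmetry. These results do not cover a nonlinear learner that controls its own data in an arbitrary MDP.

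Learning a distribution up to relabeling by matching collision statistics is a known idea (Valiant & Valiant, 2011; Tian et al., 2017). So is predicting a larger sample from a smaller one (Good & Toulmin, 1956; Orlitsky et al., 2016). In those problems the target is a sum over symbols that do not interact. To handle interaction, we adapt two tools from statistical mechanics: counting connected clusters by trees (Penrose, 1967), and expanding a hierarchy of equations over a short time interval (Lanford, 1975).

Our lower bound starts from the fact that the Boltzmann softmax backup is not a non-expansion, which Asadi & Littman (2017) showed can destabilize Sarsa.

## 3 Problem Formulation

The environment is an MDP with a finite action set $\mathcal A$ and rewards in $[-1,1]$. An episode $z$ ends at the terminal state or is cut off after $H$ steps. At a cutoff the agent still observes the last next state, as in Algorithm 2 of Wang et al. (2022). The score $G(z)$ is the sum of rewards divided by $H$.

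Let $\omega$ be the measure on episodes formed from the start and transition probabilities, with counting measure on actions. A policy then generates the law $\pi(z)\,\omega(dz)$, where $\pi(z)\le1$ is the product of its action probabilities.

**Agents.** A known feature map assigns to each nonterminal state a finite set of memory *cells*, which that state *activates*. An episode activates at most $m$ cells. In the *tabular* case the cells are the states and $m=H+1$. With tile coding they are the tiles, and $m$ is $H+1$ times the number of tilings.

A *local agent* stores arbitrary data in each cell, starting from fixed contents. Its action probabilities may depend on the episode number, the episode so far, and the contents of the cells activated so far. After the episode it may rewrite the activated cells, as any function of the same information.

Updates made during an episode can be computed from this information, so they are allowed. Tabular and tile-coded Q-learning, Expected Sarsa and actor-critic are therefore local, with traces reset between episodes, softmax or $\epsilon$-greedy exploration, and schedules based on the episode number or on visit counts. Adam is also allowed when episodes have fixed length, because a time stamp lets an untouched weight be updated when it is next read. Neural networks and replay buffers are not local.

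Let $J_t$ be the expected score in episode $t$. Each setting $\lambda\in\Lambda$ specifies an agent, and
$$\mathrm{Perf}(\lambda)=\frac1T\sum_{t=1}^T J_t(\lambda).$$
A setting is *$\varepsilon$-optimal* if its performance is within $\varepsilon$ of the best in $\Lambda$.

**Spread.** An environment has *spread* $d$, an integer, if under every policy each cell is activated in an episode with probability at most $1/d$. Policies here may be randomized and history dependent.

**Logs.** The log consists of $n$ independent episodes from one behavior policy. We assume one of two coverage conditions, with $d$ and $\kappa$ known.

* **(C1)** The behavior policy's action probabilities are known and at least $1/\kappa$. States may be continuous.
* **(C2)** The environment is tabular, the behavior policy is unknown, and $\mu(s,a)\ge1/(\kappa d)$ for every nonterminal pair. Here $H\mu(s,a)$ is the expected number of times a logged episode takes $a$ in $s$.

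Finally, a tuple of episodes is *connected* if the graph joining episodes that share a cell is connected. For a function $h$ of $j$ episodes we write $W(h)=\int h\,d\omega^{\otimes j}$. We write $[u]=\{1,\dots,u\}$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

## 4 Data2Online using Collisions

This section shows that small connected tuples determine the learning curve, and that a short log contains enough of them.

### 4.1 Expanding the Learning Curve

For independent episodes, a union bound over spanning trees shows that connected tuples are rare. A learner's episodes are dependent, because one collision can steer the agent toward another. The same bound still holds.

**Lemma 1.** *Let a local agent start from any memory and play $j$ episodes, with any episode numbers, in an environment with spread $d$. The episodes are connected with probability at most $j^{j-2}(m/d)^{j-1}$.*

*Proof.* Put $R_j=j^{j-1}m^{j-1}/d^j$. We prove the lemma by induction together with a second claim: for each cell $c$, the probability that the episodes are connected and activate $c$ is at most $R_j$. For $j=1$ this is the definition of spread.

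Let $j\ge2$. Removing the last episode from a connected tuple splits the others into connected components, each sharing a cell with the last episode. Fix a partition $I_1,\dots,I_q$ of the first $j-1$ episodes into blocks. Let $E$ be the event that the tuple is connected and these blocks are the components.

Let $P_b$ be the law of block $b$ when only its episodes are played, from the initial memory and with their original numbers. On $E$, no block reads what another has written. So on $E$ the blocks have joint law $\prod_bP_b$, and the last episode is played on the initial memory overwritten by each block.

Number the cells of the last episode in order of activation. For each $b$, fix the number $p_b\le m$ of the first one that belongs to block $b$. Now consider an auxiliary policy that generates blocks only when it needs them. It imitates the agent, starting from the initial memory. On activating its $p_b$-th cell $c_b$, it draws block $b$ from $P_b$ conditioned on being connected and activating $c_b$. It applies that block's writes and continues.

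On $E$ with these values of $p_b$, the real agent reads nothing from block $b$ before that moment, so the two have the same action probabilities. On this event, the real joint law of the blocks and the last episode therefore equals the auxiliary joint law multiplied by
$$\prod_bP_b(\text{connected and activates }c_b)\le\prod_bR_{|I_b|}.$$
Summing over the $p_b$ gives $\Pr(E)\le\Pi:=\prod_b mR_{|I_b|}$.

Now require also that $c$ is activated.

* If the last episode activates $c$, apply the definition of spread to the auxiliary policy. This gives the bound $\Pi/d$.
* If block $b$ activates $c$, do not fix $p_b$. Let the auxiliary policy draw that block at the start, conditioned on being connected and activating $c$. The last episode must then hit one of its at most $m|I_b|$ cells, which has probability at most $m|I_b|/d$. This gives the bound $\Pi|I_b|/d$.

These bounds add up to $j\Pi/d$.

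Finally, $mR_i=i^{i-1}(m/d)^i$. The sum of $\prod_b|I_b|^{|I_b|-1}$ over partitions counts rooted forests on $j-1$ labeled vertices, so it equals $j^{j-2}$ by Cayley's formula. Summing $\Pi$ and $j\Pi/d$ over partitions proves both claims. ∎

Fix an agent and a target episode $t$. For $S\subseteq[t-1]$, let $f(S)$ be the expected score in episode $t$ when only the episodes in $S$ may change the memory. Thus $J_t=f([t-1])$. For $K\subseteq\{u+1,\dots,t-1\}$, define the *interaction*
$$\Delta_u(K)=\sum_{S\subseteq K}(-1)^{|K\setminus S|}f([u]\cup S).$$
For $K$ lying after $u+1$, the definition gives $\Delta_{u+1}(K)=\Delta_u(K)+\Delta_u(K\cup\{u+1\})$. Iterating, for $u\le v$ and $K$ lying after $v$,
$$\Delta_v(K)=\sum_{K'\subseteq\{u+1,\dots,v\}}\Delta_u(K'\cup K).\tag{1}$$

**Lemma 2.** *Let $|K|=j$. For every $u$,*
$$|\Delta_u(K)|\le b_j:=j!\,(6m/d)^j.$$
*Moreover $\Delta_0(K)=W(h_K)$, where $h_K$ is a function of $j+1$ episodes that is determined by the agent, is bounded by $2^j$, and vanishes on disconnected tuples.*

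*Proof.* Condition on the memory after episode $u$. Play all episodes in $K\cup\{t\}$, but let only those in $S$ write. Let $\pi_S(z)$ be the product of all action probabilities on the tuple $z$. The conditional interaction is $W(h_K)$, where
$$h_K(z)=G(z_t)\sum_{S\subseteq K}(-1)^{|K\setminus S|}\pi_S(z).$$

If $z$ is disconnected, take a component that does not contain episode $t$, and let $i$ be its last episode. No later episode reads a cell of episode $i$. Adding $i$ to $S$ therefore leaves $\pi_S(z)$ unchanged, and $h_K(z)=0$.

For each $S$ the modified agent is local, so Lemma 1 gives $|W(h_K)|\le2^j(j+1)^{j-1}(m/d)^j$. Since $(j+1)^j\le j!\,e^j$, this is at most $b_j$. For $u=0$ the memory is the known initial one. ∎

The bound in Lemma 2 does not deteriorate with $u$. This lets us truncate (1) repeatedly. For $\varepsilon\in(0,1)$, set
$$L=\lceil48mT/d\rceil,\qquad k=2^L\lceil\log_2(2/\varepsilon)\rceil-1.\tag{2}$$

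**Theorem 1 (Simulation Lemma for Local Agents).** *Let $d\ge24m$ and $t\le T$. There is an explicit family $\mathcal K_t$ of subsets of $[t-1]$, each of size at most $k$, such that the following holds for every local agent and every environment with spread $d$. If the random variables $\tilde\Delta(K)$ satisfy*
$$\|\tilde\Delta(K)-\Delta_0(K)\|_2\le2^{-k}b_{|K|}\quad\text{for all }|K|\le k,\tag{3}$$
*then $\big\|\sum_{K\in\mathcal K_t}\tilde\Delta(K)-J_t\big\|_2\le\varepsilon$.*

*In particular, if the interactions of a second environment with spread $d$ satisfy (3), then the two values of $J_t$ differ by at most $2\varepsilon$.*

*Proof.* Choose $0=u_0\le\dots\le u_L=t-1$ with $u_l-u_{l-1}\le d/(24m)$. Put $k_l=2^{L-l}\lceil\log_2(2/\varepsilon)\rceil-1$. Then $k_0=k$, $k_{l-1}=2k_l+1$ and $2^{-k_L}\le\varepsilon$.

For $K$ lying after $u_l$, set $\tilde\Delta_l(K)=0$ if $|K|>k_l$. Otherwise set $\tilde\Delta_0(K)=\tilde\Delta(K)$ and, for $l\ge1$,
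$$\tilde\Delta_l(K)=\sum_{K'\subseteq\{u_{l-1}+1,\dots,u_l\}}\tilde\Delta_{l-1}(K'\cup K).$$
Unrolling gives $\tilde\Delta_L(\emptyset)=\sum_{K\in\mathcal K_t}\tilde\Delta(K)$, where $\mathcal K_t$ consists of the sets with at most $k_l$ elements after $u_l$ for every $l$.

We claim that, for all $K$ lying after $u_l$, with $j=|K|$,
$$\|\tilde\Delta_l(K)-\Delta_{u_l}(K)\|_2\le2^{j-k_l}b_j.$$
For $j>k_l$ this follows from Lemma 2. For $l=0$ and $j\le k$ it follows from (3). For $l\ge1$ and $j\le k_l$, equation (1) and induction bound the left side by
$$\sum_{i\ge0}\frac{(d/24m)^i}{i!}\,2^{j+i-k_{l-1}}b_{j+i}
=2^{j-k_{l-1}}b_j\sum_{i\ge0}\binom{j+i}{i}2^{-i}
=2^{2(j-k_l)}b_j\le2^{j-k_l}b_j.$$

Take $l=L$ and $K=\emptyset$, and note that $\Delta_{t-1}(\emptyset)=J_t$. For the last statement, the sum built from the second environment's interactions is within $\varepsilon$ of both values of $J_t$. ∎

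Theorem 1 asks nothing about the error of any individual transition. It also shows that the required collision size depends on $T$ only through $mT/d$.

### 4.2 Estimating the Expansion from a Log

In this subsection and the next, constants depend only on $H$, $|\mathcal A|$, $m$ and $\kappa$ unless stated otherwise.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $\eta\in(0,1)$, $D\ge C_1j(j^2+\ln(1/\eta))$ and $\ln d\ge C_1D^2$. Let $h$ be a function of $j$ episodes with $|h|\le1$ that vanishes on disconnected tuples. Under (C1) or (C2), a log of $n=\lceil d^{1-1/(2D)}\rceil$ episodes gives an estimate $\hat W(h)$ with*
$$\|\hat W(h)-W(h)\|_2\le\eta\,d^{1-j}.$$

*Proof.* We first bound the variance of a U-statistic (Hoeffding, 1948). Let $g$ be a function of $r\le D$ logged episodes, each possibly carrying an independent random mark. Suppose $|g|\le1$ and $g$ vanishes on disconnected tuples. Let $U$ be its average over ordered $r$-tuples of distinct logged episodes.

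Disjoint tuples are independent. If two tuples share $i\ge1$ episodes, the product of their terms vanishes unless all $2r-i$ episodes are connected. The behavior policy is a local agent that never writes, so by Lemma 1 this has probability at most $(2rm/d)^{2r-i-1}$. The fraction of pairs of tuples sharing $i$ episodes is at most $\binom ri(r/n)^i$. Since $(d/n)^i\le d^{1/2}$ for $i\le D$,
$$\operatorname{Var}U\le\sum_{i=1}^r\binom ri\Big(\frac rn\Big)^i\Big(\frac{2rm}d\Big)^{2r-i-1}\le\Big((3Dm)^D\,d^{1-r-1/4}\Big)^2.\tag{4}$$
For large $C_1$, our assumptions also give
$$(6Dm)^Dd^{-1/4}\le\eta/2.\tag{5}$$

*Case (C1).* Divide $h$ by the product of the behavior policy's action probabilities. The result has mean $W(h)$ and is bounded by $\kappa^{Hj}\le2^D$. Apply (4) with $r=j$, and then (5).

*Case (C2).* We stitch episodes together from logged transitions. Mark a uniformly random step among the $H$ possible steps of each logged episode, with the mark void if the episode has already ended. The marked step is at $(s,a)$ with probability $\mu(s,a)$, and its outcome then has the true transition law. Coverage and spread give $1/\kappa\le d\mu(s,a)\le1$.

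Let $I=\lfloor(D/j-1)/H\rfloor$. Fix the lengths of $j$ episodes to be built, and an integer $i_e\in[I]$ for each of their steps $e$. Define a function $g$ of $r=j+\sum_ei_e\le D$ marked episodes as follows.

* The first $j$ supply the start states.
* Each step $e$ has its own group of $i_e$ episodes. Their marked steps must all be at the same pair $(s,a)$, where $s$ is the state reached so far. The first of the group supplies the transition.
* If all requirements hold and the results are complete episodes, $g$ equals $h$ of those episodes. Otherwise $g=0$.

When $g\ne0$, each group shares a state with the logged episode that supplied its state $s$, and the stitched tuple is connected. Hence the $r$ logged episodes are connected, and (4) applies. The mean of $g$ is $\int h\prod_e\mu_e^{i_e}\,d\omega^{\otimes j}$ over tuples of the given lengths, where $\mu_e$ is the value of $\mu$ at step $e$.

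Multiply each U-statistic by $\prod_e(-1)^{i_e-1}\binom I{i_e}d^{i_e}$, and sum over all lengths and all $i_e$. Call the result $\hat W(h)$. By the binomial theorem,
$$\mathbb E\hat W(h)=\int h\prod_e\big(1-(1-d\mu_e)^I\big)\,d\omega^{\otimes j}.$$
The measure $\omega$ is at most $|\mathcal A|^H$ times the law of the uniform policy. By Lemma 1, the bias is therefore at most
$$jHe^{-I/\kappa}\,|\mathcal A|^{Hj}(jm/d)^{j-1},$$
which is at most $\eta d^{1-j}/2$ for large $C_1$.

The power of $d$ in each coefficient is $d^{r-j}$, and the products of binomial coefficients sum to at most $2^{jHI}\le2^D$. By (4), (5) and the triangle inequality, the standard deviation is also at most $\eta d^{1-j}/2$. ∎

**Theorem 2 (Tuning from a Sublinear Log).** *There is a constant $C$ with the following property. Assume spread $d$ and either (C1) or (C2). Let $k$ be given by (2), and suppose $Ck^6\le\ln d$. For any finite set $\Lambda$ of at least two local agents, a log of*
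$$O\big(d^{\,1-1/(Ck^3)}\log|\Lambda|\big)$$
*episodes suffices to estimate every $\mathrm{Perf}(\lambda)$ within $2\varepsilon$, with probability $0.99$. The setting with the largest estimate is then $4\varepsilon$-optimal.*

*Proof.* Apply Lemma 3 to $2^{-|K|}h_K$, with $j=|K|+1\le k+1$, $\eta=2^{-k}$ and $D$ a constant multiple of $k^3$. The resulting estimate of $\Delta_0(K)$ has error at most $2^{-k}(2/d)^{|K|}\le2^{-k}b_{|K|}$.

By Theorem 1 we can estimate each $J_t$, and hence any convex combination of $J_1,\dots,J_T$, with root mean squared error at most $\varepsilon$. By Chebyshev's inequality, the error is at most $2\varepsilon$ with probability at least $3/4$. Take the median over $O(\log|\Lambda|)$ disjoint parts of the log, and use a union bound over $\Lambda$. ∎

Fix $\varepsilon$. If $T=O(d)$ then $k$ is constant, so the log is polynomially smaller than both $d$ and $T$. The estimate is then an explicit sum of polynomially many terms. The condition on $k$ continues to hold up to $T=c\,d\ln\ln d$ for a small constant $c$ and large $d$. Throughout this range,
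$$d^{\,1-1/(Ck^3)}\le d\,e^{-\sqrt{(\ln d)/C}}=o(d).$$

### 4.3 One Calibration Model for All Hyperparameters

Theorem 2 evaluates a finite list of candidates. A calibration model should do more: it should be built once and support any later search, including over continuous ranges.

Consider tabular environments whose rewards lie in a known finite set $\mathcal R$. Call a local agent *anonymous* if all cells start with the same contents and its rules commute with renaming the nonterminal states. The standard tabular agents with constant initialization are anonymous.

A *pattern* $\Gamma$ is an equivalence class of connected tuples under renaming, and $|\Gamma|$ is its number of episodes. Its *weight* is $W(\Gamma)=W(\mathbf 1_\Gamma)$. We compare collections of weights using
$$\operatorname{dist}(W,W')=\sum_{|\Gamma|\le k+1}d^{|\Gamma|-1}\,|W(\Gamma)-W'(\Gamma)|.$$

> **Algorithm 1: Learn a Collision-Matching Calibration Model**
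> 1. Estimate the weight $\hat W(\Gamma)$ of every pattern with $|\Gamma|\le k+1$, using Lemma 3.
> 2. Return any tabular MDP with spread $d$, and the same $\mathcal A$, $\mathcal R$ and $H$, whose weights are within distance $2^{-k-1}$ of $\hat W$.

**Theorem 3.** *Under the conditions of Theorem 2, with $C$ now also depending on $|\mathcal R|$, run Algorithm 1 on $\lceil d^{1-1/(Ck^3)}\rceil$ logged episodes. With probability $0.99$ it returns a model whose learning curves $\hat J_t$ satisfy*
$$|\hat J_t-J_t|\le2\varepsilon$$
*simultaneously for all anonymous agents and all $t\le T$.*

*Proof.* A pattern can be written using at most $(k+1)(H+1)$ state names, so there are at most $N=e^{O(k^2)}$ patterns. Use Lemma 3 with $\eta=2^{-k-1}/(100N)$, which again allows $D=O(k^3)$. By Markov's inequality, $\operatorname{dist}(\hat W,W)\le2^{-k-1}$ with probability $0.99$.

On this event the true environment is a valid output, and the weights of any output are within distance $2^{-k}$ of the true weights. For an anonymous agent, $h_K$ is constant on each pattern. The interactions in the model and in the environment therefore differ by at most $2^{|K|}d^{-|K|}2^{-k}\le2^{-k}b_{|K|}$. Apply Theorem 1. ∎

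This proves the second hypothesis of Wang et al. in a strong form. The log misses almost every state, and the guarantee is unaffected if the model's states are shuffled. Yet no search over anonymous agents, however aggressive, can find one whose performance the model misjudges by more than $2\varepsilon$. The guarantee is statistical: we do not claim that step 2 can be done efficiently.

## 5 A Failure Case

The collision size $k$ grows exponentially in $T/d$. We now show that this is unavoidable, using a tabular version of the main agent in Wang et al. Softmax Expected Sarsa makes the update
$$Q(s,a)\leftarrow Q(s,a)+\alpha\big(r+\gamma V(s')-Q(s,a)\big).$$
Here $V(s')$ is the mean of $Q(s',\cdot)$ under the softmax policy, and is zero at termination. We initialize $Q$ at zero.

### 5.1 Softmax Backups Compute Parity

For now take two actions, temperature 1, and rewards of any size. Let $\sigma(x)=1/(1+e^{-x})$ and $\varphi(x)=x\sigma(x)$. A state with action values $x,y$ has
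$$V=B(x,y):=y+\varphi(x-y).$$
In a deterministic acyclic MDP the update has a unique fixed point $\bar Q$, found by backward induction. By the *value* of a state we mean its $V$ at this fixed point.

**Lemma 4.** *Let $\gamma\in[0.98,1)$. There is a finite deterministic acyclic gadget that leads into two input states with values $x,y\in\{0,1\}$, and whose first state has value $\mathbf 1\{x=y\}$. There is also a one-state gadget with one input $x\in\{0,1\}$ and value $x$. The gadgets do not depend on $x,y$, and no state has more than one predecessor within a gadget.*

*Proof.* The derivative $\varphi'(x)=\sigma(x)(1+x\sigma(-x))$ has the sign of $1+e^x+x$. So $\varphi$ strictly decreases up to a point $x^*<0$ and strictly increases after it. Also $\varphi>-1$ everywhere. On $[2,3]$,
$$\varphi'(x)-1=\sigma(-x)(x\sigma(x)-1)\ge\sigma(-3)(2\sigma(2)-1)>0.036.$$

Consider a state where one action pays $b$ and terminates, while the other pays $a+b$ and leads to a state of value $x$. Its value is $b+\varphi(a+\gamma x)$, and we may choose $a,b$ freely.

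Suppose $x$ takes two values separated by a gap $g\in(0,1]$. The output gap is $\varphi(w+\gamma g)-\varphi(w)$ for a freely chosen $w$. This is negative when $w$ is very negative, and at least $1.01g$ when $w=2$. By continuity, every output gap in $(0,1.01g]$ is attainable. One such state therefore copies a bit. A finite chain of them maps any two values with gap in $(0,1]$ to $0$ and $1$, preserving their order.

For equality, take a state whose two actions pay zero and lead to the two inputs. Its value is $0$, $\varphi(\gamma)$ or $\gamma$ when $x+y$ is $0$, $1$ or $2$, and $0<\varphi(\gamma)<\gamma$. By continuity there is $a\in[x^*-\gamma^2,x^*]$ with $\varphi(a)=\varphi(a+\gamma^2)$. Apply the map $v\mapsto\varphi(a+\gamma v)$. The two cases with $x=y$ now have the same value, and the case $x\ne y$ has a strictly smaller one. The gap is below 1 because $\varphi(a)<0$. Finish with a chain as above. ∎

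### 5.2 The Lower Bound

Let $\mathcal M_d$ be the class of tabular MDPs with two actions, spread $d$ and at most $C_0d$ states, logged under the uniform policy. Here $C_0$ is a sufficiently large constant. Condition (C1) holds with $\kappa=2$.

**Theorem 4.** *Fix $H\ge1$ and $\gamma\in[0.98,1)$. There are two temperatures and an $\varepsilon_0>0$ such that, for each stepsize $\alpha\in(0,1]$, the following holds for some $c,C>0$ and all large $d$. Suppose a method selects an $\varepsilon_0$-optimal one of the two temperatures for softmax Expected Sarsa, with probability $2/3$ on every MDP in $\mathcal M_d$. Then its log size satisfies*

1. *$n\ge d^{\,1-\exp(-cT/d)}$ if $T\ge Cd$;*
2. *$n\ge cT$ if $T\ge Cd\ln\ln d$.*

*Proof.* We first take $H=1$, so each episode is one step from a random start state. We allow rewards in $[-R,R]$, where $R\ge1$ bounds the rewards in Lemma 4, and put $R'=R/(1-\gamma)$. The two temperatures are $1$ and $100R'$.

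*The environment.* Let $N=2^\ell$ with $2\le N\le d$, where $\ell$ is chosen below. There are $\lceil3d/N\rceil$ disjoint clusters, each built as follows.

* There are $N$ *leaves*. At a leaf both actions pay that leaf's hidden bit and terminate.
* A complete binary tree of equality gadgets combines the leaves into a *root* with value $x\in\{0,1\}$. Flipping any one leaf flips $x$.
* A binary tree of copy gadgets distributes $x$ to $N$ *output* states, with two states leading into the root and two into each copy.
* At an output, action 1 pays zero and leads to a state of value $x$. Action 0 pays $\gamma/2$ and terminates.

There are between $3d$ and $4d$ outputs. For a constant $c_0\ge1$ depending only on $\gamma$, there are at most $4c_0d$ other states, and every path has length at most $c_0\ell$.

Let $C_2\ge1$ be a constant chosen below, and set
$$\eta=\frac1{1000R},\qquad c_1=\frac{\eta}{4c_0C_2},\qquad \ell=\big\lfloor\min(c_1T/d,\ \log_2d)\big\rfloor,\qquad p=\frac{C_2\ell}T.$$
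Then $\ell\ge1$ when $T\ge d/c_1$. Each non-output state has start probability $p$, for a total of at most $\eta$. In particular $p\le1/(8d)$. The outputs share the remaining probability equally.

Every start probability $p_v$ thus lies in $[p,1/(3d)]$. Each nonterminal state has at most two predecessors, so the environment has spread $d$.

*The agent computes the roots.* At either temperature, all action values stay in $[-R',R']$. At temperature 1, each action therefore has probability at least $\pi_0=\sigma(-2R')$. Both partial derivatives of $B$ are at most 2 in absolute value.

Let $E_i(t)$ be the largest value of $\mathbb E|Q_t(v,a)-\bar Q(v,a)|$ after $t$ episodes, over states $v$ whose longest path has length at most $i$. Set $E_0=0$. For such a state, the update gives
$$\mathbb E|Q_{t+1}(v,a)-\bar Q(v,a)|\le(1-\alpha p_v\pi_0)E_i(t)+4\alpha p_vE_{i-1}(t).$$
Since $p_v\ge p$, induction on $t$ gives
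$$E_i(t)\le R'\,(8/\pi_0)^i\,(1-\alpha p\pi_0/2)^t.$$
We have $i\le c_0\ell$ and $pT=C_2\ell$. We can therefore choose $C_2$, depending only on $\alpha$ and $\gamma$, so that all these errors are below $10^{-3}$ for $t\ge T/1000$.

*The roots decide the better temperature.* Suppose all roots equal $x$. At the fixed point, an output takes action 0 with probability $\sigma(\gamma/2-\gamma x)$. Its expected reward is
$$\frac\gamma4+(-1)^x\zeta,\qquad \zeta=\frac\gamma2\Big(\sigma(\gamma/2)-\frac12\Big)>0.05.$$
Performance at temperature 1 is within $0.01$ of this number. The non-output states change it by at most $2R\eta=0.002$, the episodes before $T/1000$ by at most $0.001$, and the remaining error in $Q$ by less than $0.001$.

At temperature $100R'$, every action probability is within $0.005$ of $1/2$, so performance is within $0.01$ of $\gamma/4$. Hence temperature 1 is better by at least $0.03$ if $x=0$, and worse by at least $0.03$ if $x=1$.

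*The log hides the roots.* For each $x$, draw the leaves of each cluster independently and uniformly among the assignments with root $x$. Any $N-1$ leaves of a cluster are then independent fair bits, whatever $x$ is.

The log reveals a leaf's bit only when an episode starts there, and start states do not depend on the bits. The total variation distance between the two laws of the log is therefore at most the probability that, in some cluster, every leaf occurs as a start state. By negative association of multinomial counts (Dubhashi & Ranjan, 1998), the probability that $N$ given states all occur is at most the product of their individual probabilities. The distance is thus at most
$$4d\,\big(1-(1-p)^n\big)^N.\tag{6}$$
If (6) is at most $1/4$, any method picks the better temperature with average probability at most $5/8<2/3$.

For claim 2, let $T\ge Cd\ln\ln d$ with $C$ large, so that $N\ge\ln^2(16d)$. Suppose
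$$n\le\frac{\ell\ln2}{4p}=\frac{T\ln2}{4C_2}.$$
Then $(1-p)^n\ge e^{-2pn}\ge N^{-1/2}$, and (6) is at most $4de^{-\sqrt N}\le1/4$.

For claim 1, suppose $n\le d^{1-1/N}$. Then (6) is at most $4d(np)^N\le4\cdot8^{-N}\le1/4$. If $c_1T/d\le\log_2d$, then $1/N\le2^{-c_1T/(2d)}$, which proves the claim. Otherwise claim 2 applies and already gives $n\ge d$.

*Normalization.* Dividing rewards and temperatures by $R$ leaves the agent's behavior unchanged. For general $H$, precede each start state by a private corridor of $H-1$ steps with zero reward. We may then take $\varepsilon_0=0.02/(RH)$. ∎

The agent carries information through one more layer of the circuit every $O(d)$ episodes, so its behavior comes to depend on $e^{\Theta(T/d)}$ hidden bits. The log says nothing about the better temperature until it contains all the bits of one cluster.

### 5.3 When is Data2Online Easier than Offline RL?

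Fix $H$, an accuracy $\varepsilon\le\varepsilon_0$, and a number of candidates, at least two. Let $n_{\rm tune}(d,T)$ be the smallest log size such that, for every set of that many local agents, some method selects an $\varepsilon$-optimal one with probability $2/3$ throughout $\mathcal M_d$. Define $n_{\rm policy}(d)$ in the same way for returning an $\varepsilon$-optimal policy.

**Corollary 5.** *We have $n_{\rm policy}(d)=\Theta(d)$. There are constants $c,C>0$ such that, for large $d$,*
$$d^{\,1-\exp(-cT/d)}\le n_{\rm tune}(d,T)\le C\,d^{\,1-\exp(-CT/d)}=o(d)\qquad\text{if } Cd\le T\le c\,d\ln\ln d,$$
$$n_{\rm tune}(d,T)=\Theta(T)\qquad\text{if } T\ge C\,d\ln\ln d.$$

*Proof.* The lower bounds for tuning are Theorem 4. The first upper bound is Theorem 2, applied with accuracy $\varepsilon/4$, since $k\le e^{O(T/d)}$.

The second upper bound is rejection-sampling replay (Mandel et al., 2016). Let $\beta(z)$ be the product of the logging probabilities, and accept a logged episode with probability $\pi(z)/(2^H\beta(z))$. Acceptance has probability $2^{-H}$, and an accepted episode has the agent's law. So $O(T)$ logged episodes give any fixed number of independent runs of each candidate, with high probability.

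For offline RL, one of the at most $2^{C_0dH}$ deterministic time-dependent policies is optimal. Importance sampling, Hoeffding's inequality and a union bound evaluate them all from $O(d)$ episodes.

Conversely, take $d$ equally likely start states with immediate termination. In each, a fair coin decides which action pays 1, and the other pays 0. If $n\le d/2$, at least half the states are unseen. Given the log, the loss of any returned policy on those states is symmetric about a mean of at least $1/(4H)>\varepsilon_0$. The policy therefore fails with probability at least $1/2$. ∎

In the last example, a policy learned from $n$ episodes beats the uniform policy by at most $n/d$ in expectation. A log can therefore be large enough for tuning while being too small to improve appreciably on random behavior.

## 6 Moving Beyond Early Learning

Wang et al. expected their approach to work best when the effect of a hyperparameter fades during learning. Our results suggest a related criterion. If every candidate's learning curve is nearly flat after $O(d)$ episodes, only that initial part needs to be predicted. We verify this for Q-learning.

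**Theorem 6.** *Assume spread $d$ and (C2), and fix $\gamma\in[0,1)$, $\theta_0>0$ and $\varepsilon>0$. There is $\alpha_0>0$ such that, for each $\alpha_1\in(0,\alpha_0]$, there is $\delta>0$ with the following property. Neither $\alpha_0$ nor $\delta$ depends on $d$ or $T$.*

*Let $\Lambda$ be a finite set of tabular Q-learning agents with discount $\gamma$, constant stepsizes in $[\alpha_1,\alpha_0]$, softmax temperatures at least $\theta_0$, and initial values at most $1/(1-\gamma)$ in absolute value. For large $d$ and every $T$, a log of $O(d^{1-\delta}\log|\Lambda|)$ episodes suffices to select an $\varepsilon$-optimal agent with probability $0.99$.*

*Proof.* Implied constants here do not depend on $d$, $t$ or the stepsize $\alpha$. Action values stay bounded by $1/(1-\gamma)$, so every action has probability at least some $\pi_0>0$. The law of the agent's episode is then at least $\pi_0^H$ times the law of a logged episode. Whatever the memory, each pair is tried at least $\rho/d$ times per episode in expectation, where $\rho=\pi_0^H/\kappa$. By spread, each nonterminal state is entered at most $H/d$ times in expectation.

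Choose an even $q$ with $\gamma^qH\le\rho/2$. Let $Q^*$ be the optimal discounted action-value function, and put $e=Q-Q^*$ and $\Phi=\sum_{s,a}e(s,a)^q$.

A step from $(s,a)$ to $s'$ adds $\alpha(-e(s,a)+\xi+\gamma y)$ to $e(s,a)$. Here $\xi$ is bounded and conditionally centered, and $y^q\le\sum_{a'}e(s',a')^q$, with $y=0$ at termination. Young's inequality gives $qe^{q-1}\gamma y\le(q-1)e^q+\gamma^qy^q$. By Taylor's theorem, the expected change in $\Phi$ is at most
$$\alpha\,\mathbb E\Big[-e(s,a)^q+\gamma^q\sum_{a'}e(s',a')^q\Big]+O(\alpha^2).$$

Entries move by $O(\alpha)$ within an episode, so we may use their values at its start at a further cost of $O(\alpha^2)$. Summing over the episode gives
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac{\alpha\rho}{2d}\Big)\mathbb E\Phi_t+O(\alpha^2).$$
By (C2) there are at most $\kappa d$ pairs. Hence $\mathbb E\Phi_t/d=O(e^{-\alpha\rho t/(2d)}+\alpha)$.

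Let $J_\infty$ be the expected score of the softmax policy of $Q^*$ at the agent's temperature. Couple that policy with the agent until their actions first differ. Softmax is Lipschitz, so spread and Hölder's inequality give
$$|J_{t+1}-J_\infty|=O\Big(\alpha+\frac1d\sum_{s,a}\mathbb E|e_t(s,a)|\Big)=O\big(\alpha+(\mathbb E\Phi_t/d)^{1/q}\big).$$

Choose $\alpha_0$ small, and let $t_0$ be a large constant times $d/\alpha_1$. Then $|J_t-J_{t_0}|\le\varepsilon/4$ for all $t\ge t_0$. Performance is thus within $\varepsilon/4$ of $T^{-1}\sum_{t\le T}J_{\min(t,t_0)}$. The proof of Theorem 2, with $t_0$ in place of $T$, estimates this convex combination within $\varepsilon/4$ using a constant $k$. ∎

For $T\le d\log_2d$, the environments in Theorem 4 have $p\ge\eta/(8c_0d)$. They therefore satisfy (C2) with a constant $\kappa$ that does not depend on $\alpha$. Take $T=\lfloor d\log_2d\rfloor$ and a small fixed stepsize. On the same environments and the same two temperatures, tuning Expected Sarsa needs $\Omega(d\log d)$ episodes, while tuning Q-learning needs $O(d^{1-\delta})$. The choice of backup alone can decide whether a sublinear log is enough.

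## 7 Conclusion

For local agents, Data2Online is easier than offline RL for short deployments and harder for long ones, and the change occurs at $T\asymp d\log\log d$. Below this threshold, a tabular calibration model only needs to reproduce how small groups of episodes overlap. Above it, no method improves on replay by more than a constant factor in the worst case, although particular agents such as Q-learning can still be tuned cheaply.

These results describe scaling, and their constants are far from practical. They give no saving when some cell is activated in most episodes, as with a single start state, and they do not show that nearest-neighbor models attain the bounds. The lower bound uses bootstrapping at cutoffs. It remains open to fit collision-matching models efficiently, to find the constant in the threshold, and to treat agents whose updates are not local.

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
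- J. Coblin, H. Wang, M. White and A. White. Dynamics models for offline hyperparameter selection in real-world RL. arXiv:2608.11349, 2026.
- D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.
- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- O. E. Lanford. Time evolution of large classical systems. In *Dynamical Systems, Theory and Applications*, 1975.
- L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
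- V. Liu, P. Nagarajan, A. Patterson and M. White. When is offline policy selection sample efficient for reinforcement learning? *AAMAS*, 2026.
- Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- O. Penrose. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*, 1967.
- D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- G. Valiant and P. Valiant. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
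- H. Wang, A. Sakhadeo, A. White, J. Bell, V. Liu, X. Zhao, P. Liu, T. Kozuno, A. Fyshe and M. White. No more pesky hyperparameters: Offline hyperparameter tuning for RL. arXiv:2205.08716, 2022.
- Z. Wang and X. Xu. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236, 2027.
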